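# Approximate Markov Blankets of Multiple Variables: The Exact Order of Error Amplification under Uniform Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the intersection property, Markov blankets (Mbs) are additive: the union of Mbs of $k$ targets, with the targets deleted, is an Mb of the whole target set. We determine how far this extends to approximate Mbs, with errors measured by conditional mutual information. We assume that each target takes $q$ values, each with conditional probability at least $\delta$ given all other variables, where $q\ge2$ and $0<\delta<1/q$ are fixed. First, we prove that the union amplifies the error by a worst-case factor of order exactly $\sqrt{k}\,\rho^{-k}$, where $\rho=(q-2)\delta+2\sqrt{\delta(1-(q-1)\delta)}$. The upper bound has a smaller exponential base than the known bound, and a faithful Bayesian network attains it. Second, we show that blankets of size independent of $k$ come arbitrarily close to the same base. Third, for a range of exponentially small errors, we show that the largest loss of information per target is given by the sphere-packing curve of a symmetric channel. The proof also gives the exact order of the worst-case Poincaré and logarithmic Sobolev constants of the Gibbs sampler under the same assumption.

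**Keywords:** Markov blanket, additivity, intersection property, conditional mutual information, approximate tensorization

## 1. Introduction

A Markov blanket (Mb) of a target is a set of variables given which the target is independent of everything else. The notion is central to Bayesian networks (BNs) and to feature selection (Pearl, 1988). Liu and Liu (2018) studied it for several targets at once and proposed two constructions. The first relies on *additivity*: under an intersection assumption, one takes the union of the single-target Mbs and deletes the targets. The second adds a *supplementary* set to this union, and is intended for distributions that violate intersection.

Every strictly positive distribution satisfies intersection, so for such distributions the exact theory never needs a supplementary. However, an Mb obtained by thresholding conditional mutual information (CMI) is only approximate. If each of $k$ blankets has error at most $\varepsilon$, how large can the error of their union be? Does it help if the blankets are small? How much information can be lost when $\varepsilon$ is not small enough?

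Several results bear on these questions. Kenig (2023, Theorem 4.1) proved that strict positivity alone gives no finite factor, even for two targets. We therefore assume that all single-target conditional probabilities are at least $\delta$. The problem is then one of approximate tensorization of entropy (Caputo et al., 2015), which holds with a bounded constant under suitable weak-dependence conditions (Caputo et al., 2015; Chen et al., 2021). Without such conditions, the best bound we know is that of Chen (2023, Lemma 3.6), which gives a factor $O(k^2(q\delta)^{-k})$ for $q$-valued targets. In the other direction, slow mixing allows two distant distributions to have nearly equal single-variable conditionals (Koehler et al., 2023; Jayakumar et al., 2024), so some exponential growth is expected.

We prove that, for fixed $q$ and $\delta$, the factor is $\Theta(\sqrt k\,\rho^{-k})$, where $\rho>q\delta$ is the Bhattacharyya coefficient given in the abstract. For binary targets with $\delta=0.05$, this lowers the base from $10$ to about $2.29$. Neither the base nor the power of $k$ can be improved.

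Section 2 gives the definitions and the motivations. Section 3 states the results, and Section 4 applies them to the two constructions of Liu and Liu. Section 5 concludes with three remarks. All proofs are in Appendices A and B.

## 2. Preliminaries and Motivations

All variables take finitely many values. Sets of variables are written in bold, $\boldsymbol V$ is the set of all variables, and $[q]=\{1,\dots,q\}$. We write $\mathbb I$ for CMI, $\mathbb H$ for entropy and $\mathrm{KL}$ for relative entropy. Logarithms are natural.

### 2.1 Preliminaries

Fix an integer $q\ge2$ and a number $0<\delta<1/q$, and put
$$\gamma=1-q\delta,\qquad \lambda=1+\gamma/\delta,\qquad \rho=\delta\,(q-2+2\sqrt\lambda).$$
Then $q\delta<\rho<1$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and $\delta$ and may change from line to line.

**Definition 1** *For disjoint $\boldsymbol T,\boldsymbol M\subseteq\boldsymbol V$, the error of $\boldsymbol M$ as a blanket of $\boldsymbol T$ is*
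$$\Delta(\boldsymbol T\mid\boldsymbol M)=\mathbb I(\boldsymbol T;\boldsymbol V\setminus\boldsymbol M\setminus\boldsymbol T\mid\boldsymbol M).$$
*We call $\boldsymbol M$ an $\varepsilon$-Mb of $\boldsymbol T$ if $\Delta(\boldsymbol T\mid\boldsymbol M)\le\varepsilon$.* ■

The error is the excess logarithmic loss of predicting $\boldsymbol T$ from $\boldsymbol M$ rather than from all other variables. By the chain rule, it does not increase when $\boldsymbol M$ is enlarged. An Mb is a $0$-Mb, and a Markov boundary (MB) is a minimal Mb.

**Definition 2 ($\delta$-Positivity)** *A set $\boldsymbol T=\{T_1,\dots,T_k\}$ of $[q]$-valued targets is $\delta$-positive if $\mathbb P(T_i=a\mid\boldsymbol V\setminus\{T_i\})\ge\delta$ almost surely for all $i$ and $a$. A distribution on $[q]^k$ is $\delta$-positive if this holds with $\boldsymbol V=\boldsymbol T$.* ■

Nothing else is assumed about the non-targets. By averaging, the same lower bound holds given any subset of $\boldsymbol V\setminus\{T_i\}$. Hence the law of $\boldsymbol T$ given any set of non-targets is $\delta$-positive, and all its probabilities are at least $\delta^k$.

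Given sets $\boldsymbol M_i\subseteq\boldsymbol V\setminus\{T_i\}$, we write $\boldsymbol N=(\boldsymbol M_1\cup\dots\cup\boldsymbol M_k)\setminus\boldsymbol T$.

### 2.2 Motivations

Additivity says that $\Delta(\boldsymbol T\mid\boldsymbol N)=0$ whenever every $\Delta(T_i\mid\boldsymbol M_i)$ is zero. Its practical purpose is to replace one problem with $q^k$ target values by $k$ problems with $q$ values each. Our first motivation is to find the accuracy with which these smaller problems must be solved. The second is to decide whether the supplementary can be dropped when intersection holds.

The exact statement itself needs some care.

**Remark 1** Liu and Liu (2018, Theorem 2(ii)) state additivity under a *local* intersection assumption, whose conditioning sets contain no further targets. For $k\ge3$ this is not sufficient as stated. Let $\boldsymbol T$ be uniform on $\{000,011,101,110\}$, and let the only other variable $X$ indicate the event $\boldsymbol T=000$. Any two targets form an Mb of the third, yet $\boldsymbol N=\emptyset$ is not an Mb of $\boldsymbol T$.

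Their type-II condition is vacuous here. Their type-I condition holds because one of any two disjoint nonempty subsets of $\boldsymbol T$ is a singleton, and no single target makes $X$ independent of another target. This difficulty does not arise under $\delta$-positivity. ■

## 3. Additivity of Approximate Markov Blankets

This section first gives the exact order of the amplification. It then treats small blankets and larger errors, and ends with the inequality behind the upper bound.

### 3.1 The Exact Order of Amplification

**Theorem 1 (Approximate Additivity)** *The following two statements hold:*

(i) *If $\boldsymbol T=\{T_1,\dots,T_k\}$ is $\delta$-positive, then for all sets $\boldsymbol M_i\subseteq \boldsymbol V\setminus\{T_i\}$,*
$$\Delta(\boldsymbol T\mid\boldsymbol N)\le \frac{C}{\sqrt k\,\rho^{k}}\sum_{i=1}^k\Delta(T_i\mid\boldsymbol M_i).$$
*In particular, if each $\boldsymbol M_i$ is an $\varepsilon$-Mb, then $\Delta(\boldsymbol T\mid\boldsymbol N)\le C\sqrt k\,\rho^{-k}\varepsilon$.*

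(ii) *For every $k\ge2$, there are a strictly positive faithful BN on $k+1$ variables, a $\delta$-positive set $\boldsymbol T$ of $k$ targets, and sets $\boldsymbol M_i$ such that*
$$\max_i\Delta(T_i\mid\boldsymbol M_i)\le C\rho^k/\sqrt k\qquad\text{and}\qquad\Delta(\boldsymbol T\mid\boldsymbol N)\ge c.$$ ■

Part (ii) attains the worst ratio with a joint error that does not tend to zero. The distribution is a latent class model with two classes.

**Example 1** For $z\in[q]$, let $W_z(a)=\delta+\gamma\mathbf 1\{a=z\}$. Let $Z$ be uniform on $\{1,2\}$. Given $Z$, let $T_1,\dots,T_{k+1}$ be independent with law $W_Z$. According to an independent fair coin, let $X$ be either $T_{k+1}$ or an independent uniform element of $[q]$. Put $\boldsymbol V=\{T_1,\dots,T_k,X\}$ and $\boldsymbol M_i=\boldsymbol T\setminus\{T_i\}$, so that $\boldsymbol N=\emptyset$. ■

Any $k-1$ targets almost determine $Z$, so they almost shield the remaining target from $X$. Once all targets are deleted from the union, nothing shields them.

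One might try to reduce the amplification by finding blankets for groups of targets. Each additional member of a group has the same effect as removing just one target.

**Corollary 1** *Let $\boldsymbol T$ be $\delta$-positive, let $1\le r\le k$, and put $m=k-r+1$. If $\boldsymbol M_{\boldsymbol B}$ is an $\varepsilon$-Mb of $\boldsymbol B$ for every $r$-element set $\boldsymbol B\subseteq\boldsymbol T$, then $(\bigcup_{\boldsymbol B}\boldsymbol M_{\boldsymbol B})\setminus\boldsymbol T$ has error at most $C\sqrt m\,\rho^{-m}\varepsilon$. This factor is optimal up to a constant for all $k$ and $r$.* ■

### 3.2 Blankets of Bounded Size

The blankets in Example 1 have $k-1$ members. The next theorem shows that their size is not the cause of the amplification.

**Theorem 2 (Small Blankets)** *For every $\rho_1\in(\rho,1)$, there is $d=d(q,\delta,\rho_1)$ with the following property. For all sufficiently large $k$, there are a strictly positive distribution on $\boldsymbol T\cup\{X\}$, with $\boldsymbol T$ $\delta$-positive and $X$ binary, and sets $\boldsymbol M_i\subseteq\boldsymbol T\setminus\{T_i\}$ such that*
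$$|\boldsymbol M_i|\le d,\qquad\Delta(T_i\mid\boldsymbol M_i)\le\rho_1^k,\qquad\Delta(\boldsymbol T\mid\boldsymbol N)=\log2-o(1).$$ ■

### 3.3 The Loss at Larger Errors

Theorem 1(i) is uninformative when $\varepsilon$ is exponentially larger than $\rho^k$. Let $L_k(\varepsilon)$ be the supremum of $\Delta(\boldsymbol T\mid\boldsymbol N)$ over all distributions with $k$ $\delta$-positive targets and all choices of $\varepsilon$-Mbs $\boldsymbol M_i$. The blanket sizes and the non-targets are unrestricted here.

For $\eta\in[\delta,1/q]$, let $Q_\eta$ be the distribution $(1-(q-1)\eta,\eta,\dots,\eta)$, and put
$$E(\eta)=\mathrm{KL}(Q_\eta\,\|\,Q_\delta),\qquad R(\eta)=\mathrm{KL}(Q_\eta\,\|\,Q_{1/q}),\qquad\eta_*=\frac1{q-1+\sqrt\lambda}.$$
The points $(R(\eta),E(\eta))$ form the sphere-packing curve of the symmetric channel $z\mapsto W_z$ (Shannon et al., 1967), and $R(\eta_*)$ is its critical rate.

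**Theorem 3 (Loss per Target)** *For $\delta<\eta\le1/q$,*
$$\limsup_{k\to\infty}\frac1kL_k\big(e^{-kE(\eta)}\big)\le R(\eta).$$
*For $\delta<\eta\le\eta_*$, the limit exists and equals $R(\eta)$.* ■

Thus exponentially accurate single-target blankets can have a union that loses a constant amount of information per target.

### 3.4 The Underlying Inequality

Let $\mu$ be a distribution on $[q]^k$. For a function $g$, let $\operatorname{Var}_i g$ be its conditional variance given all coordinates except the $i$th. Put
$$\mathcal D_i(g)=\mathbb E_\mu\operatorname{Var}_ig,\qquad\mathcal D(g)=\sum_{i=1}^k\mathcal D_i(g),\qquad\operatorname{Ent}f=\mathbb E_\mu\Big[f\log\frac f{\mathbb E_\mu f}\Big].$$

**Theorem 4** *If $\mu$ is $\delta$-positive, then every $g\ge0$ satisfies*
$$\operatorname{Var}g\le\operatorname{Ent}(g^2)\le\frac C{\sqrt k\,\rho^k}\,\mathcal D(g).$$
*For the law of $\boldsymbol T$ in Example 1, some nonconstant $g\ge0$ satisfies $\operatorname{Var}g\ge c\,\mathcal D(g)/(\sqrt k\,\rho^k)$.* ■

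The Dirichlet form of the random-scan Gibbs sampler is $\mathcal D/k$. Hence its worst-case relaxation time over $\delta$-positive distributions is $\Theta(\sqrt k\,\rho^{-k})$. For comparison, Chen (2023, Lemma 3.6) gives the multiplier $(q\delta)^{1-k}$ for the variance inequality, and $(2+k\log(1/\delta))(q\delta)^{1-k}$ for tensorization of entropy.

The idea of the proof is as follows. If $\mathcal D(h)$ is small, the distribution proportional to $h^2\mu$ can almost be generated symbol by symbol with all probabilities at least $\delta$. Any two such sources can be simulated from the two classes of Example 1, so they overlap by at least $c\rho^k/\sqrt k$. Functions with disjoint supports must pay for removing this overlap. The payment must essentially be made in the last few coordinates, and we are free to put the coordinates with the smallest $\mathcal D_i$ last. This gains the factor $k$ that makes the bound sharp.

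## 4. Algorithms

`IAMB` (Tsamardinos et al., 2003) repeatedly adds the variable most associated with the target given the current set, as long as that variable is judged dependent. It then removes redundant variables. Liu and Liu (2018, Section 4) build two multi-target algorithms on it:

- The *additivity based* `MIAMB` returns the set $\boldsymbol N$ formed from the single-target outputs.
- The *supplementary based* `MIAMB` merges the targets one at a time. After each merge, it grows and prunes a supplementary using tests on the newest target, and then prunes the union using tests on all merged targets.

Consider both algorithms without sampling error. That is, association is the true CMI, and dependence is declared when the CMI is at least $\varepsilon$.

**Corollary 2** *In Example 1 with $k\ge2$, the unique MB of $\boldsymbol T$ is $\{X\}$. If $C\rho^k/\sqrt k<\varepsilon\le c$, the additivity based `MIAMB` returns $\emptyset$, while the supplementary based `MIAMB` returns $\{X\}$.* ■

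The chain rule explains the difference. For disjoint $\boldsymbol T_1,\boldsymbol T_2,\boldsymbol M$ and $\boldsymbol T=\boldsymbol T_1\cup\boldsymbol T_2$,
$$\Delta(\boldsymbol T\mid\boldsymbol M)=\Delta(\boldsymbol T_1\mid\boldsymbol M\cup\boldsymbol T_2)+\mathbb I(\boldsymbol T_2;\boldsymbol V\setminus\boldsymbol M\setminus\boldsymbol T\mid\boldsymbol M).$$
If every supplementary makes the last term at most $\varepsilon$ and the unions are not pruned, the errors of successive merges only add. Kenig (2023, Theorem 4.3) proves a general result of this kind for recursive sets of independences. The supplementary is therefore useful even for faithful distributions, where its exact counterpart is empty.

## 5. Concluding Remarks

We determined, up to a constant depending on $q$ and $\delta$, the factor by which additivity amplifies errors for $\delta$-positive targets. Three questions remain:

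(i) We have not determined the leading constant in Theorem 1, or its behavior when $\delta$ varies with $k$.

(ii) In Theorem 2, our bound $d$ grows as $\rho_1$ approaches $\rho$. We do not know the optimal base for a fixed $d$.

(iii) For $\eta_*<\eta<1/q$, Theorem 3 gives only an upper bound. This is the range of rates in which the random-coding and sphere-packing exponents differ.

## Appendix A. Proof of Theorem 4

Throughout this appendix, $\mu$ is $\delta$-positive on $[q]^k$ and $\|\cdot\|$ is the norm of $L^2(\mu)$. For $h\ne0$, put $\Lambda(h)=\mathcal D(h)/\|h\|^2$. For $t\in[q]^k$, we write $t_{<i}$ for its first $i-1$ coordinates and $t_{-i}$ for all coordinates but the $i$th.

We use two standard facts. First, $\mathcal D(g)$ is a nonnegative combination of the terms $(g(t)-g(t'))^2$, so composing $g$ with a $1$-Lipschitz function does not increase it. Second, under any distribution and for any $f\ge0$,
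$$\operatorname{Var}\sqrt f\le\operatorname{Ent}f.\tag{1}$$
Indeed, if $\mathbb Ef=1$, Jensen's inequality gives $\operatorname{Ent}f\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2$.

A *source* is a distribution $p(t)=\prod_ip_i(t_i\mid t_{<i})$ with every $p_i(a\mid t_{<i})\ge\delta$. For $q=2$, these are the sources of Santha and Vazirani (1986).

**Lemma 1** *Let $h\ge0$ be nonzero. There are a source $p$ and functions $w_i=w_i(t_{<i})\ge0$ such that $\sum_iw_i=1$ wherever $h=0$, and*
$$\mathbb E_p\,w_i^2\le b_i(h):=\frac{8\,\mathcal D_i(h)}{\delta\,\|h\|^2}\qquad(i=1,\dots,k).$$

**Proof** Let $\nu=h^2\mu/\|h\|^2$. For a distribution $\pi$ on $[q]$, put $d(\pi)=(1-\min_a\pi(a)/\delta)_+$. There is a distribution $\tilde\pi$ with all entries at least $\delta$ and with $(1-d(\pi))\tilde\pi\le\pi$. If $d(\pi)=1$, take the uniform distribution. Otherwise, take the convex combination of total mass one of the constant vector $\delta$ and the vector $\pi/(1-d(\pi))$.

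Apply this to $\pi=\nu(t_i=\cdot\mid t_{<i})$ to obtain $d_i=d(\pi)$ and $p_i(\cdot\mid t_{<i})=\tilde\pi$. If $\nu(t_{<i})=0$, let $d_i=1$ and let $p_i$ be uniform. Put $\zeta_i=\prod_{l\le i}(1-d_l)$, with $\zeta_0=1$, and $w_i=\zeta_{i-1}d_i$. By induction,
$$\zeta_i\,p(t_1,\dots,t_i)\le\nu(t_1,\dots,t_i).\tag{2}$$
If $h(t)=0$, then (2) and $p(t)>0$ give $\zeta_k=0$, so $\sum_iw_i=1-\zeta_k=1$.

By (2), the bound $\zeta_{i-1}\le1$, and the convexity of $d(\cdot)^2$,
$$\mathbb E_pw_i^2\le\mathbb E_\nu d_i^2\le\mathbb E_\nu\,d\big(\nu(t_i=\cdot\mid t_{-i})\big)^2.\tag{3}$$
Fix $t_{-i}$ with $\nu(t_{-i})>0$. Let $\langle\cdot\rangle$ denote expectation under $\mu(\cdot\mid t_{-i})$, and let $h_0$ be the minimum of $h$ over $t_i$. Every entry of $\pi=\nu(t_i=\cdot\mid t_{-i})$ is at least $\delta h_0^2/\langle h^2\rangle$. Hence
$$d(\pi)\le1-h_0^2/\langle h^2\rangle\le2\big(1-h_0/\langle h^2\rangle^{1/2}\big).$$
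The triangle inequality and the bound $\delta(\langle h\rangle-h_0)^2\le\operatorname{Var}_ih$ now give
$$\langle h^2\rangle\,d(\pi)^2\le4\langle(h-h_0)^2\rangle=4\operatorname{Var}_ih+4(\langle h\rangle-h_0)^2\le\frac8\delta\operatorname{Var}_ih.$$
Since $\nu(t_{-i})=\mu(t_{-i})\langle h^2\rangle/\|h\|^2$, substituting in (3) proves the lemma. ■

Define three distributions on $\{+1,-1,0\}$, with entries listed in this order:
$$P_+=\delta\,(\lambda,1,q-2),\qquad P_-=\delta\,(1,\lambda,q-2),\qquad P_0=\frac\delta\rho\,(\sqrt\lambda,\sqrt\lambda,q-2).$$
The next lemma adapts the simulation by randomized response used in differential privacy (Kairouz et al., 2015; Murtagh and Vadhan, 2016, Lemma 3.2).

**Lemma 2** *Let $\pi,\pi'$ be distributions on $[q]$ with all entries at least $\delta$. There are distributions $K_{+1},K_{-1},K_0$ on $[q]$ such that $\sum_\xi P_+(\xi)K_\xi=\pi$ and $\sum_\xi P_-(\xi)K_\xi=\pi'$.*

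**Proof** The vectors $u=(\pi-\pi')_+$ and $v=(\pi'-\pi)_+$ have disjoint supports and the same mass $\theta\le\gamma$. Hence $z=\min(\pi,\pi')-\delta(u+v)/\gamma$ is nonnegative. Its mass is $1-(\gamma+2\delta)\theta/\gamma$. Let $K_0$ be $z$ normalized, or any distribution if $z=0$, and put
$$K_{+1}=u/\gamma+(1-\theta/\gamma)K_0,\qquad K_{-1}=v/\gamma+(1-\theta/\gamma)K_0.$$
Since $\delta\lambda=\gamma+\delta$, we get $\sum_\xi P_+(\xi)K_\xi=u+\delta(u+v)/\gamma+z=\pi$. The second identity is symmetric. ■

For $\bullet\in\{+,-,0\}$, let $P_\bullet^{(n)}$ be the law of a sum of $n$ independent steps with law $P_\bullet$. Since $P_\pm(\xi)=\rho\lambda^{\pm\xi/2}P_0(\xi)$, we have
$$P_\pm^{(n)}(s)=\rho^n\lambda^{\pm s/2}P_0^{(n)}(s).\tag{4}$$
Call an integer $\ell$ *admissible* if $0\le\ell\le\min(k,\sqrt k+2)$ and $\ell\equiv k\pmod2$. The walk with steps $P_0$ is a simple symmetric walk if $q=2$, and a lazy one otherwise. The lattice local limit theorem (Petrov, 1975, Chapter VII) gives
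$$\max_sP_0^{(n)}(s)\le\frac C{\sqrt{n+1}},\qquad P_0^{(k)}(\ell)\ge\frac c{\sqrt k}\quad\text{for admissible }\ell.\tag{5}$$
Small values of $k$ are covered because $P_0^{(k)}(\ell)>0$ for admissible $\ell$.

**Lemma 3** *For admissible $\ell$, for $1\le j\le k$, and for either sign,*
$$\sum_sP_\pm^{(k-j)}(\ell-s)\,P_\pm^{(j)}(s)^2\le C\sqrt j\,e^{-\gamma^2j/8}\,P_\pm^{(k)}(\ell).$$

**Proof** By (4), (5) and $k\le j(k-j+1)$,
$$\frac{P_\pm^{(k-j)}(\ell-s)P_\pm^{(j)}(s)}{P_\pm^{(k)}(\ell)}=\frac{P_0^{(k-j)}(\ell-s)P_0^{(j)}(s)}{P_0^{(k)}(\ell)}\le C\sqrt j\,P_0^{(j)}(s).$$
The sum $\sum_sP_0^{(j)}(s)P_\pm^{(j)}(s)$ is the probability that $j$ independent differences of a $P_\pm$-step and a $P_0$-step add up to zero. Each difference lies in $[-2,2]$ and has mean $\pm\gamma$. Hoeffding's inequality bounds this probability by $e^{-\gamma^2j/8}$. ■

The following lemma is the main step.

**Lemma 4** *If $h,h'\ge0$ are nonzero and have disjoint supports, then for every admissible $\ell$,*
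$$\Lambda(h)+\lambda^\ell\Lambda(h')\ge c\sqrt k\,\rho^k\lambda^{\ell/2}.$$

**Proof** Put $B_i=b_i(h)+\lambda^\ell b_i(h')$ and $B=\sum_iB_i=(8/\delta)(\Lambda(h)+\lambda^\ell\Lambda(h'))$. Reorder the coordinates so that $B_1\ge\dots\ge B_k$. With $j=k-i+1$, we then have
$$B_i\le B/i\le jB/k.\tag{6}$$
In this order, apply Lemma 1 to $h$ and $h'$ to obtain $(p,w_i)$ and $(p',w_i')$. For each prefix $t_{<i}$, apply Lemma 2 to $p_i(\cdot\mid t_{<i})$ and $p_i'(\cdot\mid t_{<i})$ to obtain $K_\xi(\cdot\mid t_{<i})$. Define two laws on pairs $(\xi,t)$ by
$$\mathbb P_\pm(\xi,t)=\prod_{i=1}^kP_\pm(\xi_i)\,K_{\xi_i}(t_i\mid t_{<i}).$$
They have three properties:

- The law of $t$ is $p$ under $\mathbb P_+$ and $p'$ under $\mathbb P_-$.
- Under $\mathbb P_\pm$, the $\xi_i$ are independent with law $P_\pm$, and $(\xi_i,\dots,\xi_k)$ is independent of $(\xi_{<i},t_{<i})$.
- On the event $G=\{\xi_1+\dots+\xi_k=\ell\}$, we have $\mathbb P_+=\lambda^\ell\,\mathbb P_-$ pointwise.

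Put $\omega=\mathbb P_+(G)$, so that $\mathbb P_-(G)=\lambda^{-\ell}\omega$. At every $t$, one of $h$ and $h'$ vanishes, so $\sum_i(w_i+w_i')\ge1$. Therefore
$$\omega\le\sum_i\mathbb E_+[w_i\mathbf 1_G]+\lambda^\ell\sum_i\mathbb E_-[w_i'\mathbf 1_G].\tag{7}$$
The functions $w_i$ and $w_i'$ depend only on $t_{<i}$. We may thus replace $\mathbf 1_G$ in the $i$th terms by its conditional expectation given $(\xi_{<i},t_{<i})$, which is $P_\pm^{(j)}(\ell-\xi_1-\dots-\xi_{i-1})$. Lemma 3 bounds the second moment of this quantity. By the Cauchy–Schwarz inequality,
$$\mathbb E_+[w_i\mathbf 1_G]\le Cj^{1/4}e^{-\gamma^2j/16}\sqrt{b_i(h)\,\omega},$$
$$\lambda^\ell\,\mathbb E_-[w_i'\mathbf 1_G]\le Cj^{1/4}e^{-\gamma^2j/16}\sqrt{\lambda^\ell b_i(h')\,\omega}.$$
Inserting these bounds and (6) in (7) gives
$$\omega\le C\sqrt{\omega B/k}\,\sum_{j\ge1}j^{3/4}e^{-\gamma^2j/16}.$$
The series converges, so $B\ge ck\omega$. Finally, $\omega\ge c\rho^k\lambda^{\ell/2}/\sqrt k$ by (4) and (5). ■

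**Lemma 5** *There is $\kappa\ge c\sqrt k\,\rho^k$ such that $\Lambda(h)\ge\kappa\log(1/u)$ for every $h\ge0$ with $u=\mu(h>0)\in(0,1/2]$.*

**Proof** Put $\tau=\|h\|/(2\sqrt u)$, $h_1=(h-\tau)_+$ and $h_2=(\tau-h)_+$. These two functions have disjoint supports, and
$$\|h_1\|\ge\|h\|-\tau\sqrt u=\|h\|/2,\qquad\|h_2\|^2\ge\tau^2(1-u)\ge\|h\|^2/(8u).$$
Hence $\Lambda(h_1)\le4\Lambda(h)$ and $\Lambda(h_2)\le8u\Lambda(h)$.

Let $\ell$ be the least integer of the parity of $k$ that is at least $\min(\log_\lambda(1/u),\sqrt k)$. It is admissible, and $\lambda^\ell u\le\lambda^2$. Lemma 4 gives
$$(4+8\lambda^2)\Lambda(h)\ge c\sqrt k\,\rho^k\min\big(u^{-1/2},\lambda^{\sqrt k/2}\big).$$
We have $\log(1/u)\le u^{-1/2}$. Since $u\ge\delta^k$, we also have $\log(1/u)\le k\log(1/\delta)\le C\lambda^{\sqrt k/2}$. The lemma follows. ■

**Proof of Theorem 4** The first inequality is (1). The second follows from Lemma 5 by the usual slicing argument (Bakry et al., 1995; Goel et al., 2006), which we include.

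Normalize so that $\mathbb Eg^2=1$, and let $m$ be a median of $g$. Applying Lemma 5 to $(g-m)_+$ and $(m-g)_+$ gives $\operatorname{Var}g\le2\mathcal D(g)/(\kappa\log2)$. Also, $\mathbb E(g-1)^2=2(1-\mathbb Eg)\le2\operatorname{Var}g$.

For $j\ge1$, let $g_j=\min((g-2^j)_+,2^j)$. Its support has measure at most $4^{-j}$, so Lemma 5 gives
$$\mathcal D(g_j)\ge\kappa\,(j\log4)\,4^j\mu(g\ge2^{j+1}).$$
Since $\sum_j|g_j(t)-g_j(t')|\le|g(t)-g(t')|$, we have $\sum_j\mathcal D(g_j)\le\mathcal D(g)$. Consequently,
$$\mathbb E\big[g^2\log g^2\,\mathbf 1\{g\ge4\}\big]\le\sum_{j\ge1}4^{j+2}(j+2)(\log4)\,\mu(g\ge2^{j+1})\le48\,\mathcal D(g)/\kappa.$$
Now $\operatorname{Ent}(g^2)=\mathbb E[g^2\log g^2-g^2+1]$. The integrand is at most $g^2\log g^2$ when $g\ge4$. Otherwise it is at most $(g^2-1)^2\le25(g-1)^2$. Thus $\operatorname{Ent}(g^2)\le200\,\mathcal D(g)/\kappa$.

For the lower bound, define $\sigma(1)=1$, $\sigma(2)=-1$, and $\sigma(a)=0$ otherwise. Put $S(t)=\sum_i\sigma(t_i)$. In Example 1, $\sigma(T_i)$ has law $P_+$ given $Z=1$ and law $P_-$ given $Z=2$. Take $g=1+\operatorname{sign}S$. By symmetry and (4), $\operatorname{Var}g=\mu(S\ne0)\ge1-\rho$. Further, $\operatorname{Var}_ig\le1$, and $\operatorname{Var}_ig=0$ unless $|S-\sigma(t_i)|\le1$. By (4) and (5), this event has probability at most $C\rho^k/\sqrt k$. Hence $\mathcal D(g)\le C\sqrt k\,\rho^k$. ■

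## Appendix B. Proofs of the Other Results

We keep the notation $\sigma$ and $S$ from the preceding proof.

**Proof of Theorem 1** (i) Put $\boldsymbol Y=\boldsymbol V\setminus\boldsymbol N\setminus\boldsymbol T$. For values $(\boldsymbol n,\boldsymbol y)$ of positive probability, let
$$\mu_{\boldsymbol n}(t)=\mathbb P(\boldsymbol T=t\mid\boldsymbol n),\qquad f_{\boldsymbol n,\boldsymbol y}(t)=\mathbb P(\boldsymbol T=t\mid\boldsymbol n,\boldsymbol y)/\mu_{\boldsymbol n}(t).$$
Each $\mu_{\boldsymbol n}$ is $\delta$-positive. All functionals of $f=f_{\boldsymbol n,\boldsymbol y}$ below are taken with respect to $\mu_{\boldsymbol n}$, and $\operatorname{Ent}_i$ denotes $\operatorname{Ent}$ under $\mu_{\boldsymbol n}(\cdot\mid t_{-i})$. By the definition of CMI,
$$\Delta(\boldsymbol T\mid\boldsymbol N)=\mathbb E_{\boldsymbol n,\boldsymbol y}\operatorname{Ent}f,\qquad\Delta\big(T_i\mid\boldsymbol N\cup(\boldsymbol T\setminus\{T_i\})\big)=\mathbb E_{\boldsymbol n,\boldsymbol y}\,\mathbb E_{\mu_{\boldsymbol n}}\operatorname{Ent}_if.$$
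Since $\boldsymbol M_i\subseteq\boldsymbol N\cup(\boldsymbol T\setminus\{T_i\})$, monotonicity of the error and (1) give
$$\mathbb E_{\boldsymbol n,\boldsymbol y}\,\mathcal D(\sqrt f)\le\sum_i\Delta(T_i\mid\boldsymbol M_i).\tag{8}$$
Apply Theorem 4 to $g=\sqrt f$ and average over $(\boldsymbol n,\boldsymbol y)$.

(ii) The distribution in Example 1 is strictly positive. Each conditional law of $T_i$ is a mixture of $W_1$ and $W_2$, so $\boldsymbol T$ is $\delta$-positive.

The variables of $\boldsymbol V$ are independent given $Z$, and each is more likely to equal $1$ when $Z=1$ than when $Z=2$. Given any values of any of them, both values of $Z$ remain possible. Hence, for any two remaining variables, the indicators of the value $1$ have positive conditional covariance. No nontrivial conditional independence holds, and the distribution is faithful to a complete directed acyclic graph.

Given $n$ targets whose $\sigma$-values sum to $s$, the posterior odds of $Z$ are $\lambda^s$. The posterior entropy is then at most $(1+|s|\log\lambda)\lambda^{-|s|}$. By (4) and (5),
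$$\mathbb H(Z\mid T_1,\dots,T_n)\le\frac{C\rho^n}{\sqrt{n+1}}\sum_{s\in\mathbb Z}(1+|s|\log\lambda)\lambda^{-|s|/2}\le\frac{C\rho^n}{\sqrt{n+1}}.$$
For $\boldsymbol B\subseteq\boldsymbol T$ and $n=k-|\boldsymbol B|$, data processing therefore gives
$$\Delta(\boldsymbol B\mid\boldsymbol T\setminus\boldsymbol B)=\mathbb I(\boldsymbol B;X\mid\boldsymbol T\setminus\boldsymbol B)\le\mathbb H(Z\mid\boldsymbol T\setminus\boldsymbol B)\le\frac{C\rho^n}{\sqrt{n+1}}.\tag{9}$$
Taking $\boldsymbol B=\{T_i\}$ proves the first bound. For the second, $\Delta(\boldsymbol T\mid\emptyset)\ge\mathbb I(T_1;X)=:c_0$, which is positive and independent of $k$. ■

**Proof of Corollary 1** Let $\boldsymbol N$ be the union in the statement, and put $\boldsymbol Y=\boldsymbol V\setminus\boldsymbol N\setminus\boldsymbol T$. Fix $\boldsymbol A\subseteq\boldsymbol T$ with $r-1$ members. For $T_i\notin\boldsymbol A$ and $\boldsymbol B=\boldsymbol A\cup\{T_i\}$, monotonicity and the chain rule give
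$$\mathbb I\big(T_i;\boldsymbol Y\mid\boldsymbol N\cup(\boldsymbol T\setminus\boldsymbol B)\big)+\mathbb I\big(\boldsymbol A;\boldsymbol Y\mid\boldsymbol N\cup(\boldsymbol T\setminus\boldsymbol A)\big)\le\varepsilon.$$
Apply Theorem 1(i) in $\boldsymbol V\setminus\boldsymbol A$ to the $m$ targets in $\boldsymbol T\setminus\boldsymbol A$, with blankets $\boldsymbol N\cup(\boldsymbol T\setminus\boldsymbol B)$. This gives $\mathbb I(\boldsymbol T\setminus\boldsymbol A;\boldsymbol Y\mid\boldsymbol N)\le C\sqrt m\,\rho^{-m}\varepsilon$. Adding the second term above, which is at most $\varepsilon$, bounds $\Delta(\boldsymbol T\mid\boldsymbol N)$.

Optimality follows from Example 1 with $\boldsymbol M_{\boldsymbol B}=\boldsymbol T\setminus\boldsymbol B$, using (9) with $n=m-1$. ■

**Proof of Theorem 2** Primes denote quantities defined with $\delta'$ in place of $\delta$. Choose $\delta'\in(\delta,1/q)$ with $\rho'<\rho_1$. Then choose an even $D\ge4$ with
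$$\rho_2:=\rho'\,2^{1/D}(\lambda')^{1/\sqrt D}<\rho_1.$$
By Friedman (2008), for all large $k$ there is a $D$-regular graph on $[k]$ whose adjacency eigenvalues, apart from one eigenvalue $D$, have absolute value at most $2\sqrt D$. Let $\Gamma_j$ be the neighborhood of $j$. Give $\boldsymbol T$ the law $\mu$ proportional to
$$F(t)=\prod_{j=1}^k\Big[\prod_{i\in\Gamma_j}W_1'(t_i)+\prod_{i\in\Gamma_j}W_2'(t_i)\Big]^{1/D}.$$
Since $F(t)\ge\prod_iW_1'(t_i)$, the normalizing constant is at least one.

The law of $T_i$ given the other targets is the normalized geometric mean of $D$ mixtures of $W_1'$ and $W_2'$. Before normalization, this geometric mean has entries at least $\delta'$ and mass at most one. Hence $\mu$ is $\delta'$-positive. This conditional law depends only on the set $\boldsymbol M_i$ of other targets that share some $\Gamma_j$ with $T_i$, and $|\boldsymbol M_i|\le d:=D^2$.

Put $s_j=\sum_{i\in\Gamma_j}\sigma(t_i)$. Split the vector $(\sigma(t_i))_i$ into its constant part and its orthogonal part. The eigenvalue bound gives
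$$\sum_j|s_j|\le\sqrt k\,\Big(\sum_js_j^2\Big)^{1/2}\le D|S|+2k\sqrt D.$$
The $j$th bracket in $F$ is at most $2(\lambda')^{|s_j|/2}\prod_{i\in\Gamma_j}\sqrt{W_1'(t_i)W_2'(t_i)}$. Therefore
$$F(t)\le2^{k/D}(\lambda')^{|S|/2+k/\sqrt D}\prod_i\sqrt{W_1'(t_i)W_2'(t_i)}.$$
Since $\sum_a\sqrt{W_1'(a)W_2'(a)}=\rho'$, for large $k$ we obtain
$$\mu\big(|S|\le\sqrt k+2\big)\le(\lambda')^{\sqrt k/2+1}\rho_2^k\le\rho_1^k.\tag{10}$$

Let $\bar S$ be $S$ truncated to $[-\sqrt k,\sqrt k]$, and put $b=\frac12\log(\delta'/\delta)$. Define $X\in\{-1,1\}$ by
$$\mathbb P(X=x\mid\boldsymbol T=t)=\big(1+e^{-bx\bar S(t)}\big)^{-1}.$$
Changing one target changes this probability by a factor of at most $e^{2b}=\delta'/\delta$. By Bayes' formula, $\boldsymbol T$ is $\delta$-positive in $\boldsymbol T\cup\{X\}$.

The chain rule gives $\Delta(T_i\mid\boldsymbol M_i)=\mathbb I(T_i;X\mid\boldsymbol T\setminus\{T_i\})$. If $|S-\sigma(t_i)|\ge\sqrt k+1$, then $\bar S$ does not depend on $t_i$, and this value of $t_{-i}$ contributes nothing. By (10), $\Delta(T_i\mid\boldsymbol M_i)\le\rho_1^k\log2$.

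Finally, exchanging the values $1$ and $2$ preserves $\mu$ and negates $S$, so $X$ is uniform. By (10), $|\bar S|=\sqrt k$ with probability tending to one, so $\mathbb H(X\mid\boldsymbol T)\to0$. As $\boldsymbol N=\emptyset$, we get $\Delta(\boldsymbol T\mid\boldsymbol N)=\log2-o(1)$. ■

**Proof of Theorem 3** *Upper bound.* We combine Lemma 1 with a change of measure of the kind used for sphere packing with feedback (Dobrushin, 1962). Identify $[q]$ with $\mathbb Z_q$, so that the first entry of $Q_\eta$ is the probability of $0$. Fix $\eta'\in(\delta,\eta)$, and note that $E(\eta')<E(\eta)$. Let $G$ be the set of words with exactly $\lfloor(q-1)\eta'k\rfloor$ nonzero entries. Stirling's formula gives
$$\alpha:=Q_\delta^{\otimes k}(G)=e^{-kE(\eta')+o(k)},\qquad\beta:=|G|/q^k=e^{-kR(\eta')+o(k)}.$$
We claim that, if $\mu$ is $\delta$-positive and $h\ge0$ is supported on at most $\beta q^k/2$ points, then
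$$\|h\|^2\le\frac{32k}{\delta\alpha}\,\mathcal D(h).\tag{11}$$

Assume $h\ne0$, and take $p$ and $w_i$ from Lemma 1. Write $p_i=\delta+\gamma\bar p_i$, where $\bar p_i(\cdot\mid t_{<i})$ is a distribution. Given a word $\xi$, generate $t$ by drawing $a_i$ from $\bar p_i(\cdot\mid t_{<i})$ and setting $t_i=a_i+\xi_i$. If $\xi$ has law $Q_\delta^{\otimes k}$, then $t$ has law $p$. If $\xi$ is uniform, then so is $t$.

Conditioned on $\xi\in G$, the two experiments coincide. In the uniform experiment, the conditional probability of $h(t)>0$ is at most $(\beta/2)/\beta=1/2$. In the first experiment, the Cauchy–Schwarz inequality therefore gives
$$\alpha/2\le\sum_i\mathbb E[w_i\mathbf 1_G]\le\Big(\alpha k\sum_ib_i(h)\Big)^{1/2}.$$
This proves (11).

Now let the $\boldsymbol M_i$ be $\varepsilon$-Mbs with $\varepsilon=e^{-kE(\eta)}$. Define $f=f_{\boldsymbol n,\boldsymbol y}$ as in the proof of Theorem 1, and put $\tau=2k/\beta$. For fixed $\boldsymbol n$ and $t$, the mean of $f(t)$ under $\mathbb P(\boldsymbol y\mid\boldsymbol n)$ is one. So the set $\{f>\tau\}$ has expected size at most $q^k/\tau$, and its size exceeds $\beta q^k/2$ with probability at most $1/k$.

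For all other $(\boldsymbol n,\boldsymbol y)$, apply (11) to $h=(\sqrt f-\sqrt\tau)_+$, which satisfies $h^2\ge f/4$ on $\{f>4\tau\}$. Averaging and using (8), we find that for large $k$,
$$\mathbb P\big(f_{\boldsymbol N,\boldsymbol Y}(\boldsymbol T)>4\tau\big)\le\frac1k+\frac{128k^2\varepsilon}{\delta\alpha}\le\frac2k.$$
Since $f\le\delta^{-k}$,
$$\Delta(\boldsymbol T\mid\boldsymbol N)=\mathbb E\log f_{\boldsymbol N,\boldsymbol Y}(\boldsymbol T)\le\log(4\tau)+2\log(1/\delta)=kR(\eta')+o(k).$$
This bound is uniform over the distribution. Letting $\eta'\uparrow\eta$ proves the first statement.

*Lower bound.* For $\delta<\eta\le\eta_*$, there is $s\in(0,1]$ such that $Q_\eta$ is proportional to $Q_\delta^{1/(1+s)}$. Direct substitution gives
$$E_0(s):=s\log q-(1+s)\log\sum_aQ_\delta(a)^{1/(1+s)}=E(\eta)+sR(\eta).$$
The random-coding bound of Gallager (1965) states that the channel $z\mapsto W_z$ has a code of length $k$ with $J$ messages and average error probability at most $(J-1)^se^{-kE_0(s)}$. Take $J=\lceil e^{kr}\rceil$ with $0<r<R(\eta)$. The error probability is then at most
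$$\theta=\exp\big(-kE(\eta)-ks(R(\eta)-r)\big).$$

Let $X$ be a uniform message and $\boldsymbol T$ the channel output. Put $\boldsymbol V=\boldsymbol T\cup\{X\}$ and $\boldsymbol M_i=\boldsymbol T\setminus\{T_i\}$. Then $\boldsymbol T$ is $\delta$-positive, and Fano's inequality gives $\Delta(\boldsymbol T\mid\boldsymbol N)\ge(1-\theta)kr-\log2$.

Given all other variables, $T_i=1$ has probability at least $\delta$. Hence decoding with $T_i$ replaced by $1$ has error probability at most $\theta/\delta$. A second use of Fano's inequality gives
$$\Delta(T_i\mid\boldsymbol M_i)\le\mathbb H(X\mid\boldsymbol T\setminus\{T_i\})=O(k\theta),$$
which is at most $e^{-kE(\eta)}$ for large $k$. Letting $r\uparrow R(\eta)$ completes the proof. ■

**Proof of Corollary 2** The only non-target is $X$, and $\mathbb I(\boldsymbol T;X)\ge c_0>0$. So $\{X\}$ is the unique MB.

Consider `IAMB` for $T_i$ with current set $\boldsymbol M\subseteq\boldsymbol T\setminus\{T_i\}$. If some other target $T_j$ is not in $\boldsymbol M$, then revealing the coin in Example 1 gives
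$$\mathbb I(T_i;X\mid\boldsymbol M)\le\tfrac12\,\mathbb I(T_i;T_{k+1}\mid\boldsymbol M)=\tfrac12\,\mathbb I(T_i;T_j\mid\boldsymbol M).$$
So $X$ is not added at this step. If $\boldsymbol M=\boldsymbol T\setminus\{T_i\}$, then $\mathbb I(T_i;X\mid\boldsymbol M)<\varepsilon$ by (9). Hence no single-target output contains $X$, and the additivity based algorithm returns $\emptyset$.

At the last merge of the supplementary based algorithm, the union is $\emptyset$ or $\{X\}$. Let $\varepsilon\le c_0$. In the first case, $X$ is added and kept, because its mutual information with the newest target is $c_0$. In the second case, it is kept because $\mathbb I(\boldsymbol T;X)\ge c_0$. ■
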